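\documentclass[12pt]{amsart}

\usepackage{amssymb,amsthm,amsmath}
\usepackage[utf8]{inputenc}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\med}{med}

\newtheorem*{thm*}{Theorem}
\newtheorem*{prop*}{Proposition}
\newtheorem*{crit*}{Criterion}
\newtheorem{lemma}{Lemma}

\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title[Two random unitary matrices coupled by a gate]{Sine statistics for two random unitary matrices coupled by a deterministic entangling gate}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
Let $U$ and $V$ be independent Haar unitary matrices of sizes $2\le m\le n$, and let $W$ be any deterministic unitary on $\C^m\otimes\C^n$ whose entangling power is bounded away from zero. We prove that, as $n\to\infty$, the rescaled eigenphases of $(U\otimes V)W$ converge in distribution to the sine process, whether $m$ stays fixed or grows. Moreover, with probability tending to one, the entanglement entropy of every eigenvector is within $o(1)$ of Page's value. For the first statement the entangling power may even decay like a small power of $m$.
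\end{abstract}

\maketitle

\section{Introduction}

A pair of chaotic quantum systems which do not interact is modelled by the tensor product $U\otimes V$ of two independent Haar unitary matrices, of sizes $m$ and $n$. Each factor exhibits level repulsion, but the product does not. Its eigenphases are asymptotically Poisson when $m=n\to\infty$ \cite{TSKZZ}. Tkocz \cite{T} extended this to arbitrary $m,n\to\infty$, and showed that for fixed $m$ the limit is a superposition of $m$ independent sine processes.

The physical question behind these results is whether an interaction turns the pair into a single chaotic system. The standard model is
\[ F=(U\otimes V)W, \]
where the unitary matrix $W$, called the gate, describes the interaction. Srivastava, Tomsovic, Lakshminarayan, Ketzmerick and B\"acker \cite{STLKB} took $W$ diagonal with random phases. By numerics and perturbation theory they found a transition from Poisson statistics to those of a Haar unitary matrix. The eigenvectors of this model were studied in \cite{LSKBT} and its form factor in \cite{FK}. We prove that the statistics of a Haar matrix appear for \emph{every} deterministic gate whose entangling power is not too small. The difficulty is that nothing is known about the structure of $W$, and that there is little randomness: for $m=n$, a matrix with $n^4$ entries depends on only $2n^2$ random parameters.

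We fix the notation and state the theorem below. Section 2 contains the proofs, and Section 3 lists what remains open.

\subsection{Background and notation}

Throughout, $2\le m\le n$ and $N=mn$. We write $\Xi_F\subset[0,2\pi)$ for the point process of the eigenphases of $F$. The \emph{sine process} $\Sigma$ is the determinantal process on $\R$ with kernel $\frac{\sin\pi(x-y)}{\pi(x-y)}$. Convergence in distribution of point processes refers to the vague topology.

We identify $\C^m\otimes\C^n$ with the space of $m\times n$ matrices, so that $(U\otimes V)x=UxV^{\mathsf T}$. The Schatten norms are denoted by $\|x\|_p$. In particular $\|x\|_2$ is the Euclidean norm and $\|x\|_\infty$ is the operator norm. The traceless part of a square matrix $x$ is $x^\circ$. We put $\rho(x)=xx^*$. For a unit vector $x$ this is the reduced density matrix, $\tr\rho(x)^2$ is the \emph{purity}, and
\[ \Ent(x)=-\tr\rho(x)\log\rho(x) \]
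is the \emph{entanglement entropy}. A uniformly distributed unit vector has mean purity $\frac{m+n}{mn+1}$ \cite{L} and entropy $\log m-\frac{m}{2n}+o(1)$, which is Page's value \cite{P}.

The \emph{entangling power} of $W$, introduced in \cite{ZZF}, is
\[ \eps(W)=1-\E\tr\rho\big(W(u\otimes v)\big)^2\in[0,1], \]
where $u\in\C^m$ and $v\in\C^n$ are independent uniformly distributed unit vectors. It vanishes exactly when $W$ maps all product vectors to product vectors.

\subsection{Results}

\begin{thm*}
There is an absolute constant $\gamma>0$ with the following property. Let $2\le m=m(n)\le n$, and let $W=W_n$ be deterministic unitary operators on $\C^m\otimes\C^n$ such that
\begin{equation}\label{eq:hyp}
\liminf_{n\to\infty}\ m^{\gamma}\eps(W)>0 .
\end{equation}
Let $U\in U(m)$ and $V\in U(n)$ be independent and Haar distributed, and let $F=(U\otimes V)W$. Then, as $n\to\infty$,
\begin{enumerate}[(a)]
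\item the process $\frac{mn}{2\pi}(\Xi_F-\pi)$ converges in distribution to $\Sigma$;
\item if moreover $\liminf\eps(W)>0$, then
\[ \sup_\phi\Big|\Ent(\phi)-\log m+\frac{m}{2n}\Big|\longrightarrow0 \]
in probability, the supremum being over all unit eigenvectors of $F$.
\end{enumerate}
\end{thm*}

We prove this with $\gamma=10^{-5}$ and make no attempt to optimize the exponent. Some lower bound on $\eps(W)$ is needed, since by \cite{T} part (a) fails for $W=1$.

\begin{remark}[Examples]
Let $S_1$ and $S_2$ exchange the two copies of $\C^m$, respectively of $\C^n$, in $(\C^m\otimes\C^n)^{\otimes2}$. Averaging over $u$ and $v$ gives (see \cite{ZZF})
\[ 1-\eps(W)=\frac{m+n+N^{-1}\tr\big[W^{\otimes2}(S_1+S_2)(W^*)^{\otimes2}S_1\big]}{(m+1)(n+1)} . \]
Suppose that the two systems are chains of qubits and that $W$ is a single CNOT gate acting on one qubit of each. Then $\eps(W)=\frac{m}{2(m+1)}+o(1)$. Thus one such gate produces sine statistics and Page entanglement, however long the chains are.

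The theorem also applies, by conditioning, to random gates independent of $U$ and $V$. In \cite{STLKB} one has $m=n$, and $W$ is diagonal with independent phases uniform on $[-\pi t,\pi t]$. Here $\eps(W)\to1-(\frac{\sin\pi t}{\pi t})^4$ in probability, so every fixed $t>0$ is covered.
\end{remark}

\begin{remark}[Idea of the proof]
If $U$ and $V$ were resampled at each time step, the mean purity of an evolving vector would relax to that of a uniform vector at a rate governed by $\eps(W)$; compare \cite{JMZL}. The purity of an eigenvector does not change in time, so it ought to have relaxed already. This argument ignores the dependence of the eigenvector on $U$ and $V$. Our main tool, a transfer principle, shows that the dependence costs only a factor bounded by the generating function of integer partitions. Concentration of measure absorbs this factor. Once the purity of superpositions of nearby eigenvectors is known, integration by parts on the small group $U(m)\times U(n)$ gives, up to negligible errors, the same loop equations as integration by parts on $U(mn)$.
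\end{remark}

\begin{remark}[Related methods]
The last step uses the theorem of Bourgade and Huang \cite{BH} that loop equations characterize the sine process. Their criterion has been applied to random regular graphs \cite{HHW} and, through Schwinger--Dyson equations and an eigenvector estimate, to polynomials in Wigner matrices \cite{PW}. Our use of it follows the same pattern. The idea that an entropy bound forces approximate eigenvectors to look typical appears, for regular graphs and with different tools, in the work of Backhausz and Szegedy \cite{BS}. Coupled Wigner matrices are treated rigorously in \cite{SYY}, but there the subsystems form a direct sum rather than a tensor product.
\end{remark}

\section{Proofs}

We write $\eps=\eps(W)$ and always take $n$ large. The positive constants $c,C$ may change from line to line and do not depend on $n$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $\exp(-n^c)$.

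We use two standard facts repeatedly. First, if $f(U,V)$ is real and $L$-Lipschitz in the Hilbert--Schmidt metric, then \cite{MM}
\begin{equation}\label{eq:conc}
\Prob(|f-\E f|\ge t)\le2\exp(-cmt^2/L^2).
\end{equation}
For functions of $V$ alone, $m$ may be replaced by $n$. Second, the unit sphere of $\C^k$ has a $\frac14$-net with at most $9^{2k}$ points, and operator norms can be computed on such nets up to a factor $2$. In particular, a centred Gaussian $m\times n$ matrix $\omega$ with covariance operator at most $t$ satisfies
\begin{equation}\label{eq:gauss}
\Prob(\|\omega\|_\infty>C\sqrt{tn})\le e^{-n}.
\end{equation}
For Hermitian $m\times m$ matrices the same holds with $n$ replaced by $m$.

Define a map on $m\times m$ matrices by
\[ \Phi(x)=\tfrac1n\tr_2\big(W(x\otimes1)W^*\big), \]
where $\tr_2$ is the partial trace over $\C^n$. It is completely positive, unital and trace preserving, so it is a contraction for $\|\cdot\|_2$ and for $\|\cdot\|_\infty$. For every $x\in\C^m\otimes\C^n$,
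\begin{equation}\label{eq:Phi}
\E\,\rho\big(W(xV^{\mathsf T})\big)=\Phi(\rho(x)).
\end{equation}

Put $\tau_0=1/300$. By passing to subsequences we may assume that one of the following cases occurs:
\begin{enumerate}[(I)]
\item $m\ge n^{1-\tau_0}$;
\item $m<n^{1-\tau_0}$ and $m\to\infty$;
\item $m$ is constant and $\Phi$ converges as $n\to\infty$.
\end{enumerate}
Call a unit vector $\phi$ a \emph{quasimode} if $\|F\phi-\zeta\phi\|_2\le\frac12N^{-1/2}$ for some $\zeta$ with $|\zeta|=1$. Most of the work goes into the following statement.

\begin{prop*}
Assume \eqref{eq:hyp}. In case (I), w.o.p.\ all quasimodes satisfy
\begin{equation}\label{eq:purity}
\Big|m\tr\rho(\phi)^2-1-\frac mn\Big|\le n^{-c}.
\end{equation}
In cases (II) and (III) the same is true conditionally on $U$, uniformly for $U$ in a set $\mathcal G_n$ whose Haar measure tends to $1$.
\end{prop*}

Every quasimode satisfies $\|\phi-\zeta F\phi\|_2\le N^{-1/2}$ for some $N$-th root of unity $\zeta$. The matrix $\zeta F$ has the same law as $F$, even given $U$. By a union bound, it is therefore enough to consider vectors with $\|\phi-F\phi\|_2\le N^{-1/2}\|\phi\|_2$.

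\subsection{A transfer principle}

We treat two settings at once. Each consists of a real Euclidean space $E$, a Haar distributed element $g$ of a compact group of isometries of $E$, and a deterministic linear contraction $T$ of $E$.
\begin{itemize}
\item \emph{Vector setting}: $E=\C^m\otimes\C^n$, $g=U\otimes V$ and $T=W$.
\item \emph{Channel setting}: $E$ is the space of Hermitian $m\times m$ matrices, $gx=UxU^*$ and $T=\Phi$.
\end{itemize}
Let $0<\eta\le\frac12$. We say that $x\in E$ is \emph{$\eta$-fixed} if $\|x-gTx\|_2\le\eta\|x\|_2$. For a deterministic Borel set $A\subset E$ let
\[ \theta(A)=\sup_{x\in E}\Prob(gx\in A) \]
be the largest fraction of an orbit that $A$ occupies.

Put $r=e^{-\eta}$, $M=rgT$ and $T'=(1-TT^*)^{1/2}$. Let $\xi,\xi'$ be standard Gaussian vectors in $E$, independent of each other and of $g$. Define the random vector $\psi$ by
\begin{equation}\label{eq:psi}
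\psi=M\psi+\omega,\qquad \omega=\sqrt{1-r^2}\,\xi+rgT'\xi' .
\end{equation}
Given $g$, the covariance of $\omega$ is $1-MM^*$, which lies between $\eta$ and $1$. In the vector setting it equals $1-r^2\le2\eta$.

\begin{lemma}\label{lem:transfer}
In both settings $\E\det_\R(1-M)^{\pm1}\le e^{2/\eta}$, and
\[ \Prob(\psi\in A)\le e^{2/\eta}\,\theta(A)^{1/4}. \]
\end{lemma}

\begin{proof}
Let $Z_-=\E\det_\R(1-rg)^{-1}$ and $Z_+=\E\det_\R(1+rg)$. Recall the Cauchy identities \cite[I.4]{Mac}
\[ \prod_{i,j}(1-ru_iv_j)^{-1}=\sum_\lambda r^{|\lambda|}s_\lambda(u)s_\lambda(v),\qquad
\prod_{i,j}(1+ru_iv_j)=\sum_\lambda r^{|\lambda|}s_\lambda(u)s_{\lambda'}(v). \]
In the vector setting, the determinants defining $Z_\mp$ are the squared moduli of these products, with $u,v$ the spectra of $U,V$. In the channel setting they are the products themselves, with $v=\bar u$. The nonzero Schur functions are orthonormal for the Haar measure. Hence each $Z_\pm$ is a sum of $r^{2|\lambda|}$, or of $r^{|\lambda|}$, over some set of partitions, and
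\[ \log Z_\pm\le-\sum_{j\ge1}\log(1-r^j)=\sum_{k\ge1}\frac1{k(e^{k\eta}-1)}\le\frac2\eta . \]
The mean $\Pi_j$ of the exterior power $\wedge^jg$ is an orthogonal projection, and $\wedge^jT$ is a contraction. Therefore
\begin{equation}\label{eq:fermion}
\E\det\nolimits_\R(1-M)=\sum_j(-r)^j\tr(\Pi_j\wedge^jT)\le\sum_jr^j\tr\Pi_j=Z_+ .
\end{equation}

Next consider Mehler's kernel
\[ K(x,y)=(1-r^2)^{-\frac12\dim E}\exp\frac{2r\langle x,y\rangle-r^2\|x\|_2^2-r^2\|y\|_2^2}{2(1-r^2)}. \]
It is positive definite. So is $\bar K(x,y)=\E K(x,gy)=\E K(g'x,gy)$, where $g'$ is an independent copy of $g$. The kernel $\bar K$ is invariant under the group in each variable.

Given $g$ and $\xi'$, the vector $\psi$ is an affine image of $\xi$. Its density at $x$ with respect to the standard Gaussian measure is
\[ \det\nolimits_\R(1-M)\,K\big(x,g(Tx+T'\xi')\big); \]
the determinant is positive because $\|M\|<1$. Let $X$ be a standard Gaussian vector independent of everything else. Then $Y=TX+T'\xi'$ is also standard Gaussian, and
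\[ \E\frac{\1_A(\psi)}{\det_\R(1-M)}=\E\1_A(X)\bar K(X,Y)\le\big(\E\1_A(X)\bar K(X,X)\big)^{1/2}\big(\E\bar K(Y,Y)\big)^{1/2}. \]
The equality in this display, for $T=1$ and $A=E$, shows that $\E\bar K(X,X)=Z_-$. By invariance,
\[ \E\1_A(X)\bar K(X,X)=\E\1_A(gX)\bar K(X,X)\le\theta(A)Z_- . \]
Thus $\E[\1_A(\psi)/\det_\R(1-M)]\le Z_-\theta(A)^{1/2}$. The case $A=E$ bounds the mean inverse determinant. For general $A$, the Cauchy--Schwarz inequality and \eqref{eq:fermion} give $\Prob(\psi\in A)^2\le Z_+Z_-\theta(A)^{1/2}$.
\end{proof}

The next lemma passes from $\psi$ to all $\eta$-fixed vectors simultaneously.

\begin{lemma}\label{lem:plant}
Let $L>0$, and let $B=-B$ be a Borel subset of $E$, which may depend measurably on $g$. Outside an event of probability at most
\[ 2\Prob(\psi\notin B)+2\exp(2\eta L^2+2/\eta)\,\theta(A)^{1/4}, \]
for every $\eta$-fixed $x$ with $\|x\|_2\le L$ there is $y\in B$ such that $x+y\notin A$.
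\end{lemma}

\begin{proof}
Given $g$, the density of $\psi$ is proportional to $e^{-\mathcal Q/2}$, where
\[ \mathcal Q(y)=\|(1-MM^*)^{-1/2}(1-M)y\|_2^2 . \]
For $x$ as in the statement, $\|(1-M)x\|_2\le2\eta L$, so $\mathcal Q(x)\le4\eta L^2$. Since $B$ is symmetric and $\cosh\ge1$,
\[ \Prob(\psi\in x+B\mid g)\ge e^{-2\eta L^2}\,\Prob(\psi\in B\mid g). \]
So if $x+B\subset A$ for some such $x$, then $\Prob(\psi\notin B\mid g)\ge\frac12$ or $\Prob(\psi\in A\mid g)\ge\frac12e^{-2\eta L^2}$. Markov's inequality and Lemma \ref{lem:transfer} bound the probabilities of these two events.
\end{proof}

\begin{lemma}\label{lem:size}
In the vector setting, if $1\le\eta\sqrt N\le n^{1/10}$, then w.o.p.\ $\psi$ belongs to
\[ B_0=\big\{y:\ \|y\|_2\le10\sqrt N,\ \|y-Fy\|_\infty\le n^{1/3}\big\}. \]
\end{lemma}

\begin{proof}
Let $\vartheta_1,\dots,\vartheta_N$ be the eigenphases of $F$, and let $P_t(\vartheta)=\frac{\sinh t}{\cosh t-\cos\vartheta}$. Given $g$, the covariance of $\psi$ has the eigenvalues $P_\eta(\vartheta_a)\le3/\eta$, each taken twice. The function $f(t)=\log\det_\R(1-e^{-t}F)$ satisfies $f'(t)+N=\sum_aP_t(\vartheta_a)$. Since $P_t\ge P_\eta/6$ for $\eta\le t\le2\eta$,
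\[ \frac\eta6\sum_aP_\eta(\vartheta_a)\le f(2\eta)-f(\eta)+N\eta . \]
By Lemma \ref{lem:transfer} and Markov's inequality, with probability at least $1-2e^{-N\eta}$ the right side is at most $3/\eta+3N\eta\le6N\eta$. In that case $\E(\|\psi\|_2^2\mid g)\le72N$, and Gaussian concentration gives $\Prob(\|\psi\|_2>10\sqrt N\mid g)\le e^{-cN\eta}$. Finally $\psi-F\psi=\omega-(1-r)F\psi$. By \eqref{eq:gauss}, its operator norm is w.o.p.\ at most $C\sqrt{\eta n}+10\eta\sqrt N\le n^{1/3}$.
\end{proof}

\subsection{Proof of the Proposition in case (I)}

We work in the vector setting. We use the normalized norms $|x|_p=m^{-1/p}\|x\|_p$ and the moments $t_k(x)=|x|_{2k}^{2k}=\frac1m\tr\rho(x)^k$. In the next two lemmas $0<\tau\le\tau_0$ is fixed, $\Lambda=n^\tau$, and we assume that
\begin{equation}\label{eq:Lambda}
n/m\le\Lambda,\qquad1/\eps\le\Lambda .
\end{equation}
Constants may depend on $\tau$ and on the order of the moments.

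\begin{lemma}\label{lem:moments}
For each fixed $q\ge2$ and all $x$,
\begin{equation}\label{eq:moments}
\E\,t_q(Wgx)=\alpha_qt_q(x)+R_q\big(t_1(x),\dots,t_{q-1}(x)\big).
\end{equation}
Here $|\alpha_q|\le1-\eps/2$, and $R_q$ is a linear combination, with coefficients bounded by $C$, of the products $t_{k_1}\cdots t_{k_l}$ with $l\ge2$ and $k_1+\dots+k_l=q$.
\end{lemma}

\begin{proof}
The left side is a homogeneous polynomial of degree $2q$ on $E$, invariant under $U(m)\times U(n)$. It is thus a symmetric homogeneous polynomial of degree $q$ in the squared singular values of $x$. Expanding it in power sums gives \eqref{eq:moments}, and it remains to bound the coefficients.

Let $\|x\|_\infty\le1$. For unit vectors $u,v$, the function $V\mapsto\operatorname{Re}\langle u\otimes v,Wgx\rangle$ is centred and $1$-Lipschitz. By \eqref{eq:conc} and a union bound over nets, $\Prob(\|Wgx\|_\infty>t)\le2\cdot9^{4n}e^{-cnt^2}$. Hence \eqref{eq:moments} is bounded by $C$ for such $x$.

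The vectors of the first $q$ moments of probability measures on $[0,1]$ form a convex body in $\R^q$ with nonempty interior. The points $(t_1(x),\dots,t_q(x))$ with $\|x\|_\infty\le1$ are $C/m$-dense in it. Let $H$ be the largest modulus of a coefficient in \eqref{eq:moments}. Equivalence of norms on polynomials of degree at most $q$ gives $H\le C(1+H/m)$, so $H\le C$.

Finally take $x=u\otimes v$, so that $t_k(x)=1/m$ for all $k$. Then $\alpha_q+O(1/m)=\E\tr\rho(Wgx)^q\in[0,1-\eps]$. Since $m\eps\to\infty$, the bound on $\alpha_q$ follows.
\end{proof}

\begin{lemma}\label{lem:fixed}
Fix $q\ge2$ and suppose that $\beta=\Lambda^2m^{-1/(4q)}\le1$. Then w.o.p.\ every $N^{-1/2}$-fixed $\phi$ with $|\phi|_2=1$ satisfies
\begin{equation}\label{eq:fixed}
(1-\alpha_q)t_q(\phi)=R_q\big(t_1(\phi),\dots,t_{q-1}(\phi)\big)+O(\Lambda^{14q}\beta).
\end{equation}
\end{lemma}

\begin{proof}
Take $\eta=\Lambda^3/m$, which is allowed in Lemma \ref{lem:size}. A vector $\phi$ as in the statement is $\eta$-fixed and satisfies $\|\phi-F\phi\|_\infty\le n^{-1/2}$. We shall apply Lemma \ref{lem:plant} twice to $x=b\sqrt n\,\phi$, with different $b$. Then $L=b\sqrt N$ and
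\begin{equation}\label{eq:cost}
\eta L^2+1/\eta\le b^2\Lambda^4m+\Lambda^{-3}m .
\end{equation}

\emph{Step 1: the operator norm of $\phi$.} Fix an even integer $p=2k\ge1/\tau$. The sequence $t_0=1,t_1,t_2,\dots$ is log-convex, so every product occurring in $R_k$ is at most $t_{k-1}t_1\le t_k^{1-1/k}t_1$. By Lemma \ref{lem:moments} and Young's inequality,
\[ \E\,t_k(Wgz)\le(1-\eps/4)t_k(z)+C\eps^{1-k}t_1(z)^k \]
for every $z$. Hence $\E|Wgz|_p\le(1-\frac{\eps}{4p})|z|_p+C_1\eps^{-1}|z|_2$ for a constant $C_1$. The function $|Wgz|_p$ of $(U,V)$ is Lipschitz with constant $2m^{-1/p}\|z\|_\infty\le2|z|_p$. By \eqref{eq:conc}, the set
\[ A_1=\Big\{z:\ |Wz|_p>\Big(1-\frac\eps{8p}\Big)|z|_p+C_1\eps^{-1}|z|_2\Big\} \]
has $\theta(A_1)\le2\exp(-c\Lambda^{-2}m)$. Since $|Wz|_p=|Fz|_p\ge|z|_p-\|z-Fz\|_\infty$ and $\|z\|_\infty\le m^{1/p}|z|_p\le\Lambda|z|_p$, we have
\begin{equation}\label{eq:notA1}
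\|z\|_\infty\le C\Lambda^3\big(|z|_2+\|z-Fz\|_\infty\big)\qquad\text{for }z\notin A_1 .
\end{equation}

Let $B=B_0\setminus A_1$. This set is symmetric, and it contains $\psi$ w.o.p.\ by Lemmas \ref{lem:transfer} and \ref{lem:size}. By \eqref{eq:notA1},
\begin{equation}\label{eq:noise}
\|y\|_\infty+\|Fy\|_\infty\le C\Lambda^3\sqrt n\qquad\text{for }y\in B .
\end{equation}
Apply Lemma \ref{lem:plant} with $A=A_1$ and $b=\Lambda^{-4}$. The quantity \eqref{eq:cost} is $o(\Lambda^{-2}m)$. So w.o.p., for every $\phi$ there is $y\in B$ with $x+y\notin A_1$. Then $\|x+y\|_\infty\le C\Lambda^3\sqrt n$ by \eqref{eq:notA1}. Together with \eqref{eq:noise} this gives
\[ \|\phi\|_\infty\le C\Lambda^7 . \]

\emph{Step 2: the moments of $\phi$.} Write $\mathcal P(z)$ for the right side of \eqref{eq:moments} at $z$, and define the cone
\[ A_2=\big\{z:\ \big||Wz|_{2q}-\mathcal P(z)^{1/(2q)}\big|>\beta\|z\|_\infty\big\}. \]
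The function $|Wgz|_{2q}$ is Lipschitz with constant $2m^{-1/(2q)}\|z\|_\infty$. By \eqref{eq:conc}, its $L^{2q}$ norm $\mathcal P(z)^{1/(2q)}$ differs from its mean by $O(m^{-1/2})\|z\|_\infty$, and
\[ \theta(A_2)\le2\exp(-c\beta^2m^{1+1/q})=2\exp(-c\Lambda^4m^{1+1/(2q)}). \]
Apply Lemma \ref{lem:plant} with $A=A_2$, the same $B$, and $b=1/\beta$. Now \eqref{eq:cost} is at most $2m^{1+1/(2q)}$. So w.o.p., for every $\phi$ there is $y\in B$ such that $z=\phi+\beta n^{-1/2}y\notin A_2$.

By \eqref{eq:noise}, both $z$ and $Fz$ are within $C\Lambda^3\beta$ of $\phi$ in operator norm. By Step 1, all three vectors have operator norm at most $C\Lambda^7$. Hence any two consecutive terms of the list
\[ t_q(\phi),\qquad t_q(Fz)=t_q(Wz),\qquad\mathcal P(z),\qquad\mathcal P(\phi) \]
differ by $O(\Lambda^{14q}\beta)$. This is \eqref{eq:fixed}.
\end{proof}

If $x$ is uniformly distributed on the sphere $|x|_2=1$ and independent of $g$, then $Wgx$ has the same law as $x$. Averaging \eqref{eq:moments} over $x$ gives
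\begin{equation}\label{eq:haar}
(1-\alpha_q)\E t_q(x)=\E R_q\big(t_1(x),\dots,t_{q-1}(x)\big).
\end{equation}
In case (I), condition \eqref{eq:Lambda} holds with $\tau=\tau_0$. Take $q=2$. Here $t_1=1$ and $\E t_2(x)=\frac{m(m+n)}{mn+1}$. Subtract \eqref{eq:haar} from \eqref{eq:fixed} and divide by $1-\alpha_2\ge\eps/2$. We obtain
\[ t_2(\phi)=1+\frac mn+O(\Lambda^{31}m^{-1/8})=1+\frac mn+O(n^{32\tau_0-1/8}). \]
Since $32\tau_0<1/8$, this is \eqref{eq:purity} for the unit vector $\phi/\sqrt m$. \qed

\subsection{Proof of the Proposition in cases (II) and (III)}

When $m$ is much smaller than $n$, we treat the two sources of randomness separately. We begin with $U$. Put $\Psi(x)=U\Phi(x)U^*$ and $\Gamma=n^{\tau_0/12}$.

\begin{lemma}\label{lem:gap}
In cases (II) and (III), with probability tending to $1$,
\begin{equation}\label{eq:gap}
\|x^\circ\|_\infty\le\Gamma\|x-\Psi(x)\|_\infty\qquad\text{for all Hermitian }x .
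\end{equation}
\end{lemma}

\begin{proof}
We work in the channel setting, where $gT=\Psi$.

\emph{Step 1: reduction to projections.} Let $h$ be the minimum of $1-\tr(P\Psi(P))/\tr P$ over orthogonal projections $P$ of rank between $1$ and $m/2$. Let $x$ be traceless, with rank one eigenprojections $P_1,\dots,P_m$. The matrix $[\tr P_i\Psi(P_j)]$ is doubly stochastic. Its symmetrization $[a_{ij}]$ satisfies $\sum_{i\in I,j\notin I}a_{ij}\ge h|I|$ whenever $|I|\le m/2$. By Cheeger's inequality \cite{SJ}, the second largest eigenvalue of $[a_{ij}]$ is at most $1-h^2/2$. Hence $\tr x\Psi(x)\le(1-h^2/2)\|x\|_2^2$.

It follows that the semigroup $e^{-t(1-\Psi)}$ contracts the Euclidean norm of traceless matrices by the factor $e^{-th^2/2}$. It also does not increase the operator norm. Integrating its derivative, we get
\[ \|x\|_\infty\le t\|x-\Psi(x)\|_\infty+\sqrt m\,e^{-th^2/2}\|x\|_\infty . \]
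Take $t=h^{-2}\log4m$. As $\Psi$ is unital, \eqref{eq:gap} holds as soon as $2h^{-2}\log4m\le\Gamma$.

\emph{Step 2: $\Phi$ contracts a typical matrix.} The invariant quadratic form $x\mapsto\E\|\Phi(gx)\|_2^2$ equals $\|x\|_2^2-\eps'\|x^\circ\|_2^2$ for some $\eps'$. By \eqref{eq:Phi} and Jensen's inequality, its value at a rank one projection is at most $1-\eps$. So $\eps'\ge\eps$. If $x\ne0$ has rank at most $m/2$, then $\|x^\circ\|_2^2\ge\|x\|_2^2/2$, and therefore
\begin{equation}\label{eq:contract}
\E\|\Phi(gx)\|_2\le(1-\eps/4)\|x\|_2 .
\end{equation}
Call $z$ \emph{exceptional} if $\|\Phi(z)\|_2>(1-\eps/8)\|z\|_2$. For $x$ as above, \eqref{eq:conc} gives
\begin{equation}\label{eq:exceptional}
\Prob(gx\text{ is exceptional})\le2\exp\big(-c\eps^2m\|x\|_2^2/\|x\|_\infty^2\big).
\end{equation}

\emph{Step 3: case (III).} Here $h$ depends continuously on $\Phi$ and $\Gamma\to\infty$. It suffices to show that $h>0$ almost surely for the limit of $\Phi$. This limit satisfies \eqref{eq:contract} with a positive $\eps$, by \eqref{eq:hyp}. If $h=0$, then $U\Phi(P)U^*=P$ for a projection $P$ of some rank $1\le k\le m/2$. Consider the real algebraic set of such pairs $(U,P)$. The projection $P$ must satisfy $\|\Phi(P)\|_2=\|P\|_2$. By \eqref{eq:contract}, this defines a proper algebraic subset of the Grassmannian, which has lower dimension. For a given $P$, the possible $U$, if any, form a coset of the stabilizer of $P$. So the set of pairs has dimension less than $\dim U(m)$, and its projection to $U(m)$ is a null set.

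\emph{Step 4: case (II), the spectrum of $\psi$.} Take $\eta=c_0\eps^6/\log^2m$, with a small constant $c_0$ to be chosen. By \eqref{eq:hyp}, $1/\eta=o(\eps^2m)$. By \eqref{eq:gauss}, with probability at least $1-e^{-m}$ we have $\|\omega\|_\infty\le b/2$, where $b=C\sqrt m$. Then \eqref{eq:psi} gives $(1-r)\|\psi\|_\infty\le b/2$, and so
\[ \|\psi\|_\infty\le bm,\qquad\|\psi-\Psi(\psi)\|_\infty\le b . \]
Let $\med y$ be the median of the eigenvalues of $y$, and put $x_j(y)=(y-\med y-jb)_+$ for $j\ge0$. These matrices have rank at most $m/2$, and $x_j(gy)=gx_j(y)$. Let $J=\lceil C\eps^{-1}\log m\rceil$. By \eqref{eq:exceptional} and Lemma \ref{lem:transfer}, none of the matrices $x_j(\pm\psi)$ with $j\le J$ is exceptional, outside an event of probability $e^{-c\eps^2m}$. Since $\Psi$ is positive and unital,
\[ \psi-\med\psi-(j+1)b\le\Psi(\psi-\med\psi-jb)\le\Psi(x_j(\psi)). \]
Monotonicity of eigenvalues now gives
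\[ \|x_{j+1}(\psi)\|_2\le\|\Phi(x_j(\psi))\|_2\le(1-\eps/8)\|x_j(\psi)\|_2 . \]
As $\|x_0(\psi)\|_2\le2bm^{3/2}$, we get $\|x_J(\psi)\|_2\le b$. The same holds for $-\psi$. Let $B$ be the set of matrices whose spectrum has diameter at most
\[ D=2(J+1)b\le C\eps^{-1}\sqrt m\log m . \]
We have shown that $\Prob(\psi\notin B)\le e^{-\sqrt m}$. The constant in the bound on $D$ does not depend on $c_0$.

\emph{Step 5: case (II), conclusion.} Fix $1\le k\le m/2$. Let $A$ be the set of matrices whose $k$ largest eigenvalues are strictly larger than the others, and whose corresponding spectral projection is exceptional. By \eqref{eq:exceptional}, $\theta(A)\le2e^{-c\eps^2mk}$.

Suppose that a projection $P$ of rank $k$ is $\eta$-fixed. Let $x=C_2\eps^{-1}DP$ with $C_2$ a large constant, and let $y\in B$. Up to a multiple of the identity, $y$ has norm at most $D$. By the Davis--Kahan theorem \cite[VII.3]{Bh}, the spectral projection $P'$ of $x+y$ for its $k$ largest eigenvalues satisfies $\|P'-P\|_\infty\le\eps/32$. Hence $\|P'-P\|_2\le\eps\sqrt k/16$, and
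\[ \|\Phi(P')\|_2\ge\|\Psi(P)\|_2-\|P'-P\|_2\ge(1-\eta-\eps/16)\sqrt k . \]
So $P'$ is exceptional, which means that $x+B\subset A$. With $L=\|x\|_2$ we have $\eta L^2\le Cc_0\eps^2mk$. For $c_0$ small, Lemma \ref{lem:plant} shows that such a $P$ exists with probability at most $Ce^{-\sqrt m}$.

Summing over $k$, we find that with probability tending to $1$ no projection of rank between $1$ and $m/2$ is $\eta$-fixed. Since $\|P-\Psi(P)\|_2^2\le2\tr P-2\tr P\Psi(P)$, this gives $h\ge\eta^2/2$. Finally $2h^{-2}\log4m\le Cm^{24\gamma}\log^9m\le\Gamma$, because $24\gamma<\tau_0/12$.
\end{proof}

We return to the vector setting and use the randomness of $V$. Let $\delta=n^{-\tau_0/10}$, so that $\delta\Gamma=n^{-\tau_0/60}$, and let
\[ A_3=\big\{z:\ \|\rho(Wz)-\Phi(\rho(z))\|_\infty>\delta\|z\|_\infty^2\big\}. \]
For a unit vector $u\in\C^m$, the function $V\mapsto\|u^*(W(zV^{\mathsf T}))\|_2$ is $\|z\|_\infty$-Lipschitz. By \eqref{eq:Phi}, its mean square is $u^*\Phi(\rho(z))u\le\|z\|_\infty^2$. Condition on $U$, apply \eqref{eq:conc} with $Uz$ in place of $z$, and take a union bound over a net of vectors $u$. This gives
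\[ \theta(A_3)\le2\cdot9^{2m}e^{-cn\delta^2}\le\exp(-cn^{1-\tau_0/5}). \]

Assume \eqref{eq:gap} and let $z\notin A_3$. Suppose that $\|z-Fz\|_\infty\le\delta\|z\|_\infty$. Since $\rho(Fz)=U\rho(Wz)U^*$, we get $\|\rho(z)-\Psi(\rho(z))\|_\infty\le4\delta\|z\|_\infty^2$. Therefore $\|z\|_\infty^2-|z|_2^2\le\|\rho(z)^\circ\|_\infty\le4\delta\Gamma\|z\|_\infty^2$. So in all cases
\begin{equation}\label{eq:notA3}
\|z\|_\infty\le\max\big\{(1+4\delta\Gamma)|z|_2,\ \delta^{-1}\|z-Fz\|_\infty\big\}\qquad\text{for }z\notin A_3 .
\end{equation}

Apply Lemma \ref{lem:plant} with $\eta=N^{-1/2}$, $L=\sqrt N/\delta$, $A=A_3$ and $B=B_0\setminus A_3$. We have $\eta L^2+1/\eta\le2n^{1-3\tau_0/10}$, and $\psi\in B$ w.o.p.\ by Lemmas \ref{lem:transfer} and \ref{lem:size}. So w.o.p., for every $\eta$-fixed $\phi$ with $|\phi|_2=1$ there is $y\in B$ such that $z=\delta^{-1}\sqrt n\,\phi+y\notin A_3$. By Markov's inequality and Lemma \ref{lem:gap}, there is a set $\mathcal G_n$, of measure tending to $1$, of matrices $U$ for which \eqref{eq:gap} holds and this event has overwhelming conditional probability.

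For such $U$, \eqref{eq:notA3} gives
\[ \|y\|_\infty\le20\sqrt n,\qquad\|z\|_\infty\le(1+4\delta\Gamma)(\delta^{-1}+10)\sqrt n . \]
Hence $\|\phi\|_\infty\le1+C\delta\Gamma$, and $1\le t_2(\phi)\le\|\phi\|_\infty^2\le1+n^{-c}$. Since $m/n\le n^{-\tau_0}$, this proves \eqref{eq:purity}. \qed

\subsection{Proof of Theorem (a)}

We use the following special case of \cite[Theorem 1.9]{BH}.

\begin{crit*}[Bourgade--Huang]
Let $\mu_n$ be random locally finite counting measures on $\R$ with $\int(1+x^2)^{-1}\dd\mu_n<\infty$, and let $b_n$ be real random variables. Suppose that
\[ s(w)=s_n(w)=b_n+\int\Big(\frac1{x-w}-\frac x{1+x^2}\Big)\dd\mu_n(x) \]
has finite moments of all orders. Suppose also that for each $p\ge1$, uniformly for $w_1,\dots,w_p$ in compact subsets of $\C\setminus\R$,
\begin{multline}\label{eq:loop}
\E\Big[(s(w_1)^2+1)\prod_{l=2}^ps(w_l)+\sum_{j=2}^p\partial_{w_j}\frac{s(w_1)-s(w_j)}{w_1-w_j}\prod_{l\ne1,j}s(w_l)\Big]\\
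=o(1)\big(1+\E\mathcal R^{p+1}\big),
\end{multline}
where $\mathcal R=\max_j|s(w_j)|$. Then $\mu_n$ converges in distribution to $\pi\Sigma$, the sine process of intensity $1/\pi$.
\end{crit*}

In case (I) put $\iota=1$. In cases (II) and (III) put $\iota=0$, fix an arbitrary sequence of matrices $U\in\mathcal G_n$, and let all probabilities be conditional on $U$. Convergence along every such sequence implies unconditional convergence. We call the event in the Proposition the \emph{good event}.

Let $\phi_1,\dots,\phi_N$ be an orthonormal eigenbasis of $F$, with eigenvalues $e^{2i\lambda_a/N}$, where $-\pi N/2\le\lambda_a<\pi N/2$. Let $\mu_n$ count the points $\lambda_a+\pi Nk$, $k\in\mathbb Z$. Multiplying $V$ by a phase shows that the law of $\mu_n$ is translation invariant. So it suffices to prove that $\mu_n$ converges to $\pi\Sigma$. The operator
\[ G_w=\frac iN\,\frac{F+e^{2iw/N}}{F-e^{2iw/N}}\qquad\text{has eigenvalues}\qquad\kappa_a(w)=\frac1N\cot\frac{\lambda_a-w}N . \]
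By the partial fraction expansion of the cotangent, $s(w)=\tr G_w$ has the form required in the Criterion. It is bounded for given $n$ and $w$.

\emph{Step 1: integration by parts.} Let $\mathcal X$ consist of the operators $1\otimes Y$, where $Y$ runs through an orthonormal basis of the traceless Hermitian $n\times n$ matrices. If $\iota=1$, we add to $\mathcal X$ the analogous operators $Y\otimes1$. For $X\in\mathcal X$, the flow $F\mapsto e^{2itX/N}F$ preserves the law of $F$. Denote the derivative along this flow by $\partial_X$. Differentiating the resolvent gives $\partial_XG_w=-(G_w-i/N)X(G_w+i/N)$. Consequently
\[ -\partial_X\tr(XG_w)=\tr(XG_wXG_w)+N^{-2}\tr X^2,\qquad-\partial_Xs(w)=\tr(X\partial_wG_w). \]
Put $\nu=1/m+\iota/n$, write $X_{ab}=\langle\phi_a,X\phi_b\rangle$, and define
\[ Q_{ab}=\frac1\nu\sum_{X\in\mathcal X}|X_{ab}|^2,\qquad Q'_{ab}=\frac1\nu\sum_{X\in\mathcal X}X_{aa}X_{bb}. \]
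We have $\E\,\partial_X\big[\tr(XG_{w_1})\prod_{l\ge2}s(w_l)\big]=0$. Summing over $X$, we find that the left side of \eqref{eq:loop} equals
\begin{equation}\label{eq:errors}
-\E\Big[\mathcal E_1\prod_{l=2}^ps(w_l)+\sum_{j=2}^p\mathcal E_j\prod_{l\ne1,j}s(w_l)\Big],
\end{equation}
where
\begin{align*}
\mathcal E_1&=\sum_{a,b}Q_{ab}\big(\kappa_a(w_1)\kappa_b(w_1)+N^{-2}\big)-s(w_1)^2-1,\\
\mathcal E_j&=\sum_{a,b}Q'_{ab}\kappa_a(w_1)\kappa_b'(w_j)-\int\frac{\dd\mu_n(x)}{(x-w_1)(x-w_j)^2}\qquad(j\ge2).
\end{align*}

Let $S=\sum_a(1+|\lambda_a|)^{-1}$, and note that $S\ge c$. For $w$ in a compact subset of $\C\setminus\R$,
\[ \kappa_a(w)=(\lambda_a-w)^{-1}+O(N^{-1}),\qquad\kappa_a'(w)=(\lambda_a-w)^{-2}+O(N^{-2}). \]
In particular both are bounded by $C/(1+|\lambda_a|)$. The points $\lambda_a+\pi Nk$ with $k\ne0$ contribute $O(N^{-2})$ to the integral in $\mathcal E_j$. Also $\sum_{a,b}Q_{ab}=\nu^{-1}\sum_X\tr X^2=N^2+O(N)$. Therefore
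\begin{equation}\label{eq:errors2}
\begin{aligned}
\mathcal E_1&=\sum_{a,b}(Q_{ab}-1)\kappa_a(w_1)\kappa_b(w_1)+O(S/N),\\
\mathcal E_j&=\sum_{a,b}(Q'_{ab}-\delta_{ab})\kappa_a(w_1)\kappa_b'(w_j)+O(S/N).
\end{aligned}
\end{equation}

\emph{Step 2: the coefficients.} Let $\rho_a=\phi_a\phi_a^*$ and $\sigma_a=\phi_a^*\phi_a$. Parseval's identity gives
\begin{align*}
\nu Q_{ab}&=\tr\rho_a\rho_b-\delta_{ab}/n+\iota(\tr\sigma_a\sigma_b-\delta_{ab}/m),\\
\nu Q'_{ab}&=\tr\sigma_a^\circ\sigma_b^\circ+\iota\tr\rho_a^\circ\rho_b^\circ .
\end{align*}
Consider the Euclidean vectors $y_a=(\frac1m+\frac1n)^{-1/2}(\rho_a^\circ,\sigma_a^\circ)$ and the numbers
\[ \Delta_{ab}=\langle y_a,y_b\rangle-\delta_{ab}=\frac{\tr\rho_a\rho_b+\tr\sigma_a\sigma_b}{1/m+1/n}-1-\delta_{ab}. \]
Let $\ell=N^{1/4}$. We claim that on the good event
\begin{equation}\label{eq:Delta}
|\Delta_{ab}|\le Cn^{-c}\qquad\text{whenever }|\lambda_a-\lambda_b|\le2\ell .
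\end{equation}
For $a=b$ this is \eqref{eq:purity}. For $a\ne b$, all the vectors $(\phi_a+e^{it}\phi_b)/\sqrt2$ are quasimodes. The average over $t$ of their purity is
\[ \tfrac14(\tr\rho_a^2+\tr\rho_b^2)+\tfrac12(\tr\rho_a\rho_b+\tr\sigma_a\sigma_b), \]
so \eqref{eq:Delta} again follows from \eqref{eq:purity}. In particular $\|y_a\|\le2$ for all $a$.

On the good event we also have, for all pairs $a,b$,
\begin{equation}\label{eq:Q}
Q_{ab}-1=\iota\Delta_{ab}+O(n^{-c}),\qquad Q'_{ab}-\delta_{ab}=\Delta_{ab}+O(n^{-c}).
\end{equation}
For $\iota=1$ these identities hold with no error term. For $\iota=0$ they follow from $m/n\le n^{-\tau_0}$ and $m\|\rho_a^\circ\|_2^2=m\tr\rho_a^2-1=O(n^{-c})$.

\emph{Step 3: distant eigenvalues.} Let $I_k$ be the set of indices $a$ with $(2k-1)\ell\le\lambda_a<(2k+1)\ell$, and put
\[ S'=\sum_{0<|k|\le N}\frac{|I_k|^{1/2}}{|k|\ell}. \]
Let $u_a,v_a$ be complex numbers bounded by $C/(1+|\lambda_a|)$. We show that on the good event
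\begin{equation}\label{eq:bilinear}
\Big|\sum_{a,b}\Delta_{ab}u_av_b\Big|\le C(SS'+n^{-c}S^2).
\end{equation}
The terms with $a,b\in I_0$ are covered by \eqref{eq:Delta}. The same estimate gives, for each $k$,
\[ \Big\|\sum_{a\in I_k}u_ay_a\Big\|^2\le\sum_{a\in I_k}|u_a|^2+Cn^{-c}\Big(\sum_{a\in I_k}|u_a|\Big)^2 . \]
By the triangle inequality, $\|\sum_{a\notin I_0}u_ay_a\|\le C(S'+n^{-c}S)$, and likewise for $v$. Any partial sum of the $u_ay_a$ or of the $v_by_b$ has norm at most $CS$. So the terms of $\sum\langle y_a,y_b\rangle u_av_b$ with an index outside $I_0$ add up to $O(SS'+n^{-c}S^2)$. Finally $\sum_{a\notin I_0}|u_av_a|\le CSS'$. This proves \eqref{eq:bilinear}.

\emph{Step 4: conclusion.} By \eqref{eq:errors2}, \eqref{eq:Q} and \eqref{eq:bilinear}, on the good event $|\mathcal E_j|\le C(SS'+n^{-c}S^2)$ for all $j\ge1$. On its complement, which has probability at most $\exp(-n^c)$, we use the trivial bound $|\mathcal E_j|\le CN^3$.

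Put $\mathcal M=\|1+\mathcal R\|_{L^{p+1}}$. We have $\mu_n([0,1])\le C|\operatorname{Im}s(w_1)|\le C\mathcal R$. By translation invariance, the number of points in any unit interval has $L^{p+1}$ norm at most $C\mathcal M$. Minkowski's inequality then gives
\[ \|S\|_{L^{p+1}}\le C\mathcal M\log N,\qquad\|S'\|_{L^{p+1}}\le C\ell^{-1/2}\mathcal M\log N . \]
Hence $\|\mathcal E_j\|_{L^{(p+1)/2}}\le Cn^{-c}\mathcal M^2$. By H\"older's inequality, \eqref{eq:errors} is $O(n^{-c}\mathcal M^{p+1})$. This is \eqref{eq:loop}, and the Criterion completes the proof. \qed

\subsection{Proof of Theorem (b)}

We may assume that $m/n\to\lambda\in[0,1]$. Every unit vector satisfies $-\log\tr\rho(\phi)^2\le\Ent(\phi)\le\log m$. So if $\lambda=0$, the claim follows from \eqref{eq:purity}.

Let $\lambda>0$, and let $M_1,M_2,\dots$ be the moments of the Marchenko--Pastur law with ratio $\lambda$ and mean $1$. Since $\eps$ is bounded below, \eqref{eq:Lambda} holds for every $\tau>0$. For $x$ uniformly distributed on the sphere $|x|_2=1$, the Marchenko--Pastur theorem gives $t_k(x)\to M_k$ in every $L^p$. Thus \eqref{eq:haar} becomes
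\[ (1-\alpha_q)M_q=R_q(M_1,\dots,M_{q-1})+o(1). \]
Given $q$, choose $\tau$ so small that the error in \eqref{eq:fixed} tends to $0$. By Lemma \ref{lem:fixed} and the union bound over roots of unity, w.o.p.\ the moments $t_k(\sqrt m\phi)$ satisfy the same relation, uniformly over unit eigenvectors $\phi$. The coefficients of $R_q$ are bounded and $1-\alpha_q\ge c$. Induction on $q$ therefore shows that $\sup_\phi|t_q(\sqrt m\phi)-M_q|\to0$ in probability.

Hence the spectral distribution of $m\rho(\phi)$ converges to the Marchenko--Pastur law, with all its moments and uniformly in $\phi$. The integral of $t\log t$ against this distribution is $\log m-\Ent(\phi)$. Its integral against the limit law is $\lambda/2$ \cite{P}. \qed

\section{Concluding remarks}

We do not expect condition \eqref{eq:hyp} to be sharp. For $m=n$ and diagonal random gates, the crossover from Poisson to sine statistics is predicted in \cite{STLKB} to occur when $\eps(W)$ is of order $n^{-2}$. Our argument does not reach that scale. It goes through nearly maximal entanglement of the eigenvectors, which should fail near the crossover \cite{LSKBT}. We also prove convergence in distribution only, while \cite{T} obtains locally uniform convergence of the correlation functions for $W=1$.

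The restriction to two factors enters through Lemma \ref{lem:transfer}. An orbit of $U(m)\times U(n)$ is described by only $m$ singular values, and this is why the Cauchy identities give such a small bound. For three factors of size $n$ the space of orbits has dimension of order $n^3$. It would be interesting to know which deterministic gates $W$ give sine statistics for $(U_1\otimes U_2\otimes U_3)W$.

\end{document}
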